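# Debugging a DAG Without Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that a DAG with $n$ nodes and $d$ incorrect or missing edges can be repaired with $d+1$ equivalence queries and $O(d\log n)$ requests for hints. Her lower bound counts the two kinds of query together, so it allows the possibility that a few more equivalence queries could replace the hints. We rule this out for deterministic algorithms facing worst-case replies. There is an initial graph on $d^2$ nodes, with no incorrect edges, that requires $\Omega(d^{7/6})$ equivalence queries without hints, and $\Omega(d^{13/12})$ when $(d\log d)/240$ hints are allowed.

Two further lower bounds are nearly tight. If the initial graph is empty, $n\ge d^2$, and the target has height at most $H$ with $16\log d\le H\le d^{1/8}$, then the cost without hints is $dH$ up to powers of $\log d$. If incorrect edges are allowed, $d\le\sqrt n$ and $H\ge4$, it is $\min(n,dH)$ up to a factor $O(\log n)$. The upper bounds ignore running time. The last one follows from a general result: any known class $\mathcal C$ of partial orders on $n$ points can be learned with $O(n\log n+\sqrt n\log|\mathcal C|)$ equivalence queries that propose DAGs.

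## 1 Introduction

Angluin [4] considered how to correct the reachability relation of a directed acyclic graph (DAG) using counterexamples and hints. Her algorithm spends $O(\log n)$ queries per bug, and she proved this optimal for graphs with $O(n^{2-\epsilon})$ edges.

Her hard instances need no hints, however. Each missing edge leaves an unknown node of a known path, and proposing the median candidates turns every counterexample into a step of binary search. There are other reasons to hope that hints are dispensable. If arbitrary relations could be proposed, the halving algorithm [14] would always finish in $O(d\log n)$ equivalence queries. For total orders, having to propose an order costs only a constant factor; see Alon, Moran and Moran [3] for a study of that problem.

We show that for DAGs it costs a polynomial factor. The table gives the worst-case number of equivalence queries made by the best deterministic algorithm that uses no hints and has unlimited time. Here $H$ bounds the height of the target.

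| Setting | Lower bound | Upper bound |
|---|---|---|
| Missing edges only, $n\ge d^2$ | $\Omega(d^{7/6})$ | $O(d^2\log n)$ |
| Empty initial graph, $n\ge d^2$ | $\Omega(d^{9/8}/\log^2 d)$ | $O(d^{3/2}\log d)$ |
| The same, $16\log d\le H\le d^{1/8}$ | $\Omega(dH/\log^2 d)$ | $O(dH\log d)$ |
| Any bugs, $1\le d\le\sqrt n$, $H\ge4$ | $\Omega(\min(n,dH))$ | $O(\min(n,dH)\log n)$ |
| Any bugs, $n^{2/3}\le d\le n$ | $\Omega(n^{2/3}d^{1/2})$ | $O(d\sqrt n\log n)$ |

The first lower bound degrades gradually as hints are allowed. It shows that, for $n=d^2$, the number of hints in Angluin's algorithm is optimal up to a constant factor even among algorithms allowed $d^{1.08}$ equivalence queries. The fourth row shows that, at unrestricted height, $\sqrt n$ bugs cost only a logarithmic factor more than one.

Several ingredients come from earlier work:

- The adversary uses approximate fingerprints [5], with bookkeeping borrowed from the density-restoring step of lifting theorems [11].
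- The lattice graphs of Section 5.1 are a standard source of unique paths [1, 9, 12]. Moving in one coordinate at a time, as in Section 5.4, resembles the alternation product of [12, 15].
- Lemma 7 is the usual voting argument for proper equivalence queries; compare [6].
- The volume of the order polytope is a familiar measure of progress in sorting [13]. Estimates related to Lemma 9 are used by Aires and Kahn [2].

We write $x\rightsquigarrow y$ in $G$ if $G$ has a path, possibly of length zero, from $x$ to $y$. The *order* of a DAG is this relation. Its *height* is the number of edges in a longest path. Logarithms are base 2, and $[L]=\{1,\dots,L\}$.

## 2 Formulation of the problem

We use the model of [4]. The algorithm is given an initial DAG $G_0$ on a set $V$ of $n$ nodes. It must output a DAG with the same order as an unknown target DAG $G_*$ on $V$. Two queries are available.

1. An *equivalence query* proposes a DAG $G$ on $V$. The reply either accepts $G$ or gives a counterexample, a pair $(x,y)$ such that $x\rightsquigarrow y$ in exactly one of $G$ and $G_*$. The counterexample is *positive* if the path is in $G_*$, and *negative* otherwise.

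2. A *request for a hint* names distinct nodes $x$ and $y$. The reply is "no path" if $x\not\rightsquigarrow y$ in $G_*$, and "edge" if $(x,y)$ is an edge of $G_*$. Otherwise it is an interior node of some path from $x$ to $y$ in $G_*$.

An edge $(x,y)$ of $G_0$ is *incorrect* if $x\not\rightsquigarrow y$ in $G_*$. An edge of $G_*$ is *missing* if no path of correct edges of $G_0$ joins its ends. A *bug* is an edge of either kind. Deleting the incorrect edges from $G_0$ and adding the missing ones gives a DAG with the order of $G_*$.

Algorithms are deterministic and must succeed for all legal replies. They are told a bound $d$ on the number of bugs, and any other restriction on the target, such as a bound $H$ on its height. We count queries only.

## 3 Some motivation

In the story told in [4], the DAG is a genealogy. Hints are bought from a high priest, and counterexamples arrive as complaints from customers. Our question is how the seller of a flawed copy fares if he stops paying the priest.

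Suppose his copy shows a line of descent $u_0,u_1,\dots,u_L$, and he learns that $u_0$ was not an ancestor of $u_L$. Each link is very probably right, but he cannot keep them all. If he drops one, the next complaint may only tell him to put it back. Thus one bug can cost about $L$ complaints, where hints would locate it with about $\log L$ questions.

To force this cost for many bugs, we need many lines that do not bypass one another. It is harder to force it with missing edges alone. Every doubtful link must then depend on a missing edge, so many lines have to share the same few edges while remaining breakable separately.

## 4 The adversary

### 4.1 Families of broken lines

A *$(p,L)$-family* consists of DAGs $G_r$ on a common node set, one for each $r\in[L]^p$, and nodes $u_{s,j}$ for $s\in[p]$ and $0\le j\le L$. We require the following for all $r$ and $s$.

1. $u_{s,j-1}\rightsquigarrow u_{s,j}$ in $G_r$ for every $j\in[L]$ other than $r_s$.
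2. $u_{s,0}\not\rightsquigarrow u_{s,L}$ in $G_r$.

The sequence $u_{s,0},\dots,u_{s,L}$ is *line* $s$, and $(u_{s,j-1},u_{s,j})$ is its $j$th *link*. By transitivity, link $r_s$ is not in the order of $G_r$. Hence different vectors $r$ give different orders.

The *degree* $D$ of the family is the largest out-degree in the union of the graphs $G_r$. Fix a numbering of the nodes. When a request $(x,y)$ calls for an interior node, the *standard reply* for $G_r$ is the first out-neighbor of $x$ in $G_r$ that has a path to $y$. In the other two cases the standard reply is the forced one. Over the whole family, each request has at most $D+2$ standard replies.

### 4.2 Description of subprocedures

The adversary has a real parameter $K$ with $2\le K\le L/2$. It keeps a nonempty set $S\subseteq[L]^p$ of candidates and a set $J\subseteq[p]$ of *free* lines. All candidates agree outside $J$. Initially $S=[L]^p$ and $J=[p]$.

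**The procedure *Fix-Lines***

While there are $s\in J$ and $j\in[L]$ such that more than a fraction $K/L$ of the candidates have $r_s=j$, keep only those candidates and remove $s$ from $J$.

**The procedure *Answer-Hint*$(x,y)$**

1. Give the standard reply that is most common among the candidates.
2. Discard the candidates with a different standard reply, and call *Fix-Lines*.

**The procedure *Answer-Equivalence*$(G)$**

1. Choose any $s\in J$.
2. If $u_{s,0}\rightsquigarrow u_{s,L}$ in $G$, give this pair as the counterexample.
3. Otherwise some link $j$ of line $s$ is not in the order of $G$. Give that link as the counterexample, discard the candidates with $r_s=j$, and call *Fix-Lines*.

When $J$ becomes empty, one candidate remains, and the adversary answers all later queries according to it.

### 4.3 Analysis of the adversary

**Lemma 1** *Consider a $(p,L)$-family of degree $D$, and let $b\ge\log(D+2)$. Suppose an algorithm succeeds on every target in the family with at most $e$ equivalence queries and $h$ requests for hints. If $bh\le p(\log L-2)$, then*

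$$e\ \ge\ \frac{pL}{4}\,2^{-bh/p}.$$

Run the adversary with $K=2^{1+bh/p}$. The hypothesis gives $2\le K\le L/2$.

Before each query, no value of a free coordinate occurs in more than a fraction $K/L\le1/2$ of the candidates. Thus $S$ stays nonempty. By conditions (1) and (2), every reply is legal for every surviving candidate. While $J$ is nonempty there are at least two candidates, with different orders, so the algorithm cannot halt. Therefore *Fix-Lines* eventually removes all $p$ lines.

Define

$$\Phi=|J|\log L-\log|S|.$$

This is initially zero. It is never negative, because the candidates agree outside $J$. It changes as follows.

- Discarding candidates after a hint raises $\Phi$ by at most $b$.
- Discarding candidates after an equivalence query raises it by at most $-\log(1-K/L)\le 2K/L$.
- Each iteration of *Fix-Lines* lowers it by at least $\log L-\log(L/K)=\log K$.

Hence $p\log K\le bh+2Ke/L$. Since $p\log K=p+bh$, we get $e\ge pL/(2K)$. Q.E.D.

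When $h=0$ and $L\ge4$, the lemma gives $e\ge pL/4$ whatever the degree. The proof uses only the transitivity of the proposed relation, so our lower bounds also hold if graphs with cycles may be proposed.

## 5 The lower bounds

Throughout this section, isolated nodes are added as needed to bring the total to $n$.

### 5.1 A graph with many unique paths

Let $t$, $\sigma$ and $L$ be positive integers. Define the boxes

$$B_0=\{0,\dots,L\sigma-1\}^t\times\{0,\dots,tL\sigma^2-1\},$$

$$B=\{0,\dots,2L\sigma-1\}^t\times\{0,\dots,2tL\sigma^2-1\}.$$

A *direction* is a vector $a\in\{0,\dots,\sigma-1\}^t$. Put $\phi(a)=(a_1,\dots,a_t,\|a\|^2)$.

The DAG $U$ has a node $(j,x)$ for each $0\le j\le L$ and $x\in B$. It has an edge from $(j,x)$ to $(j+1,x+\phi(a))$ whenever both nodes exist. For each $x\in B_0$ and each direction $a$, the nodes $(j,x+j\phi(a))$ for $0\le j\le L$ form a path, which we take as a line. The numbers $N$ of nodes and $p$ of lines satisfy

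$$N\le 2^{t+2}\,t\,(L\sigma)^{t+2},\qquad p=t\,L^{t+1}\sigma^{2t+2}.\tag{$*$}$$

For $r\in[L]^p$, call edge $r_s$ of each line $s$ *broken*. Let $U_r$ be $U$ with the broken edges deleted.

**Lemma 2** *The graphs $U_r$ form a $(p,L)$-family.*

An edge of a line determines its direction and its starting point. So the lines are edge-disjoint, which gives condition (1).

Suppose a path from $(0,x)$ to $(L,x+L\phi(a))$ uses directions $a^1,\dots,a^L$. Then $\sum_j a^j=La$ and $\sum_j\|a^j\|^2=L\|a\|^2$. It follows that $\sum_j\|a^j-a\|^2=0$. Each line is therefore the only path in $U$ between its ends, which gives condition (2). Q.E.D.

### 5.2 Incorrect edges

**Theorem 3** *Let $n$ be sufficiently large. In each case below there is an initial graph on $n$ nodes for which every algorithm without hints needs the stated number of equivalence queries, on targets giving at most $d$ incorrect edges and no missing edges.*

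1. *If $1\le d\le\sqrt n$ and the target has height at most $H$, where $H\ge4$: $\Omega(\min(n,dH))$ queries.*
2. *If $n^{2/3}\le d\le n$ and the height is unrestricted: $\Omega(n^{2/3}d^{1/2})$ queries.*

For (1), let $G_0$ consist of $d$ disjoint paths of length $L=\min(H,\lfloor n/d\rfloor-1)\ge4$. Deleting one edge from each path gives a $(d,L)$-family, and Lemma 1 applies.

For (2), take $G_0=U$ with

$$t=1,\qquad \sigma=\lfloor d^{1/2}n^{-1/3}\rfloor,\qquad L=\lfloor n^{2/3}d^{-1/2}/2\rfloor.$$

Then $\sigma\ge1$ and $L\ge4$. By $(*)$ we have $N\le n$, $p\le d$ and $p=\Omega(d)$. For the target $U_r$, the bugs are exactly the $p$ broken edges. Apply Lemmas 1 and 2. Q.E.D.

### 5.3 Missing edges

We next let one missing edge stand for many edges of $U$.

**Theorem 4** *There is a constant $c>0$ such that, for all sufficiently large $d$ and all $n\ge d^2$, some initial graph on $n$ nodes has the following property. Suppose an algorithm succeeds on all targets giving at most $d$ missing edges and no incorrect edges, and makes at most $h\le(d\log d)/120$ requests for hints. Then in the worst case it makes at least*

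$$c\,d^{7/6}\,2^{-20h/d}$$

*equivalence queries.*

Construct $U$ with $t=1$ and $L=\sigma=\lfloor(d/9)^{1/6}\rfloor$. By $(*)$, $N\le8\sigma^6$ and $p=\sigma^6$, so $N+p\le d$.

The graph $G_0$ contains the nodes of $U$ but none of its edges. Let $u$ have out-neighbors $w_1,\dots,w_m$ in $U$, where $1\le m\le\sigma$. For each nonempty interval $I\subseteq[m]$, add two nodes $a_{u,I}$ and $b_{u,I}$. Join $u$ to all the nodes $a_{u,I}$ by a tree. Join each $b_{u,I}$ to the nodes $w_i$ with $i\in I$ by another tree.

All these trees are directed away from their roots, have out-degree at most two, and use new interior nodes. In all there are $O(N\sigma^3)=O(d^{3/2})$ nodes.

To form $G_r$, consider for each $u$ the indices $i$ for which $(u,w_i)$ is not broken. Split them into maximal intervals, and add the edge $(a_{u,I},b_{u,I})$ to $G_0$ for each such interval $I$. The number of intervals at $u$ is at most one more than the number of broken edges leaving $u$. So at most $N+p\le d$ edges are added. No edge of $G_0$ is incorrect.

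The graph $G_r$ is acyclic, and in it $u$ reaches $w_i$ exactly when $(u,w_i)$ is not broken. Hence $G_r$ and $U_r$ induce the same order on the nodes of $U$, and the graphs $G_r$ form a $(p,L)$-family. The only edge that can leave $a_{u,I}$ goes to $b_{u,I}$, so the degree is at most two and we may take $b=2$.

For large $d$ we have $p\ge d/10$ and

$$p(\log L-2)=(1-o(1))\,\frac{d\log d}{54}\ \ge\ 2h.$$

Lemma 1 now gives at least $(\sigma^7/4)\,2^{-20h/d}$ equivalence queries. Q.E.D.

In particular, with $(d\log d)/240$ hints, $\Omega(d^{13/12})$ equivalence queries are still needed. For $n=d^2$, a larger constant multiple of $d\log d$ hints reduces the number to $d+1$, by [4].

### 5.4 The empty initial graph

In Theorem 4, most of the structure is supplied free by $G_0$. If $G_0$ has no edges, every edge of the target is a bug. We must therefore represent $U_r$ with far fewer edges than there are links. We do this with a fixed network that makes each move one coordinate at a time, together with small private trees that avoid the broken edges.

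Construct $U$ with $t=3$ and $\sigma=2^k$, where $k\ge1$. Identify a direction $(a_1,a_2,a_3)$ with the string of $3k$ bits that lists its coordinates in binary. Write $\lambda$ for the empty string and $e_1,\dots,e_4$ for the unit vectors.

**The switches**

There is a *switch* $(j,\ell,y,\gamma)$ for all $0\le j<L$, $0\le\ell<3k$, $y\in B$, and bit strings $\gamma$ of length $\ell\bmod k$. For each bit $\beta$, it has an outgoing edge labelled $\beta$, as follows.

1. If $|\gamma\beta|<k$, the edge goes to $(j,\ell+1,y,\gamma\beta)$.
2. Otherwise let $i=(\ell+1)/k$, let $q$ be the number with binary digits $\gamma\beta$, and let $y'=y+qe_i+q^2e_4$. If $y'\notin B$, the edge is omitted. If not, it goes to $(j,\ell+1,y',\lambda)$ when $i<3$, and to the node $(j+1,y')$ of $U$ when $i=3$.

Let $u=(j,x)$ be a node of $U$ with $j<L$, and let $\alpha$ be a string of at most $3k$ bits. Write $[u,\alpha]$ for the node reached from $(j,0,x,\lambda)$ by following the labels $\alpha$, if there is one. Coordinates never decrease along edges. So for a direction $a$, the node $[u,a]$ is defined exactly when $x+\phi(a)\in B$, and it then equals $(j+1,x+\phi(a))$.

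**The private trees**

For each such $u$ and $\alpha$ there is a *private* node $\langle u,\alpha\rangle$, where $\langle u,\lambda\rangle$ is $u$ itself. Given $r$, let $F_u$ be the set of directions of the broken edges leaving $u$. Call $\alpha$ *blocked* if it is a prefix of a member of $F_u$.

The graph $G_r$ has the edges leaving the switches, and the following edges.

1. If $\alpha$ is blocked and $|\alpha|<3k$, there are edges from $\langle u,\alpha\rangle$ to $\langle u,\alpha0\rangle$ and $\langle u,\alpha1\rangle$.
2. If $\alpha$ is not blocked but all its proper prefixes are, there is an edge from $\langle u,\alpha\rangle$ to $[u,\alpha]$, provided that node is defined.

**Lemma 5** *Suppose $L\le\sigma^2$. The graphs $G_r$ form a $(p,L)$-family of degree at most three. Each has $O(pL)$ nodes, at most $(9k+224)p$ edges, and height at most $(3k+1)L$.*

A path from $u$ to the next layer of $U$ descends the private tree to some $\langle u,\alpha\rangle$, crosses to $[u,\alpha]$, and ends at $[u,a]$ for a direction $a$ extending $\alpha$. Here $\alpha$ is the shortest prefix of $a$ that is not blocked. Such a prefix exists exactly when $a\notin F_u$.

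Since $\phi$ is injective, $u$ reaches in the next layer exactly its out-neighbors in $U_r$. Thus $G_r$ and $U_r$ induce the same order on the nodes of $U$.

Every edge advances the layer or the number of bits read, or crosses from a private node to a switch. So $G_r$ is acyclic, and a path has at most $3k+1$ edges in each of the $L$ stages. A private node has at most three possible out-neighbors, and a switch has at most two.

There are fewer than $3\sigma N$ switches, with at most $6\sigma N$ edges leaving them. At $u$, at most $3k|F_u|$ strings shorter than $3k$ are blocked. Each gives two edges of type (1) and has at most one child that is not blocked. So at most $9k|F_u|+1$ edges leave the private nodes of $u$. Since $\sum_u|F_u|=p$, there are at most $7\sigma N+9kp$ edges in all.

By $(*)$ and $L\le\sigma^2$, we have $\sigma N\le96L^5\sigma^6\le32p$, which gives the bound on edges. The number of nodes is $O(\sigma^3N)=O(pL)$. Q.E.D.

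**Theorem 6** *Let $d$ be sufficiently large, let $n\ge d^2$, and let $G_0$ have no edges. Suppose $16\log d\le H\le d^{1/8}$. Every algorithm without hints needs $\Omega(dH/\log^2d)$ equivalence queries on targets with at most $d$ edges and height at most $H$.*

*If $H=\lfloor d^{1/8}\rfloor$, then $d^{1.1}$ equivalence queries are needed even with $10^{-5}d$ requests for hints.*

Let $L=\lfloor H/(4\log d)\rfloor\ge4$. Let $\sigma=2^k$ be the largest power of two for which

$$p=3L^4\sigma^8\le \frac{d}{2\log d}.$$

By maximality, $p>d/(512\log d)$. Since $L^8\le d/(4\log d)^8$, this implies $\sigma^8\ge L^4$. Thus $L\le\sigma^2$ and $k\ge1$, so Lemma 5 applies.

Also $k\le(\log d)/8$. For large $d$, each $G_r$ therefore has at most $2p\log d\le d$ edges, at most $d^2$ nodes, and height at most $4L\log d\le H$. Lemma 1 with $h=0$ gives $pL/4=\Omega(dH/\log^2d)$ queries.

For the second claim take $b=3$. Then $bh/p\le0.016\log d$, while $\log L=(1/8-o(1))\log d$. Lemma 1 gives at least $d^{\,9/8-0.016-o(1)}\ge d^{1.1}$ queries. Q.E.D.

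## 6 The upper bounds

Let $\mathcal C$ be a known class of partial orders on $V$ that contains the order of the target. We give a procedure that learns the target from equivalence queries alone.

### 6.1 The main procedure

The procedure keeps the set $S$ of members of $\mathcal C$ that agree with all counterexamples so far. Given $0<\delta\le1/2$, a pair of distinct nodes is *likely* if it belongs to at least a fraction $1-\delta$ of $S$.

**The procedure *Vote*$(\delta)$**

1. Initialize $S=\mathcal C$.
2. Let $G$ be the graph whose edges are the likely pairs.
3. Propose $G$. If it is accepted, output it and halt.
4. Otherwise discard the members of $S$ that disagree with the counterexample, and go to step 2.

We must choose $\delta$ so that $G$ is acyclic and its paths do not accumulate too much error.

**Lemma 7** *Let $Q_0$ be a partial order contained in every member of $\mathcal C$. Suppose that in every member, each strictly increasing sequence of nodes has at most $M$ consecutive pairs outside $Q_0$. With $\delta=1/(2M+2)$, Vote proposes only DAGs and receives at most $(2M+2)\ln|\mathcal C|$ counterexamples.*

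Suppose a walk in $G$ has more than $M$ edges outside $Q_0$. Shorten it to have exactly $M+1$. By the union bound, at least half of $S$ contains all its edges, contrary to the hypothesis. So there is no such walk. A cycle in $G$ would have an edge outside $Q_0$ and could be repeated to give such a walk. Hence $G$ is acyclic.

The same union bound shows that every pair connected in $G$ belongs to at least half of $S$. A negative counterexample therefore discards at least half of $S$. A positive counterexample is not likely, so it discards more than a fraction $\delta$. Since $S$ never becomes empty, there are at most $\delta^{-1}\ln|\mathcal C|$ counterexamples. Q.E.D.

### 6.2 Settled pairs

In general $M$ can be $n-1$. We shall leave some likely pairs out of $G$, chosen so that connected nodes are joined by paths of length $O(\sqrt n)$. An omitted pair may come back as a counterexample and discard almost nothing from $S$, so we need a second measure of progress.

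For a partial order $Q$ on $V$, its *order polytope* is

$$\mathcal O(Q)=\{z\in[0,1]^V: z_u\le z_v\text{ for all }(u,v)\in Q\}.$$

Write $\mathrm{vol}(Q)$ for its volume. This is at least $1/n!$, since $Q$ has a linear extension. Write $Q-v$ for the restriction of $Q$ to $V-\{v\}$. We use two known facts.

The first is a standard consequence of Borell's lemma [8], [16, Appendix III]. There is an absolute constant $\kappa$ such that, if $X$ is a linear function of a uniformly random point of a convex body, then

$$\mathbb E X^2\le\kappa\,(\mathbb E|X|)^2.\tag{A}$$

The second, associated with Edelman, Hibi and Stanley [10], is that every antichain $W$ of $Q$ satisfies

$$\sum_{v\in W}\mathrm{vol}(Q-v)\le n\,\mathrm{vol}(Q).\tag{B}$$

Here is a short derivation of (B). The *chain polytope* of $Q$ consists of the nonnegative vectors whose sum over each chain is at most one. Stanley [17] proved that its volume is $\mathrm{vol}(Q)$. It contains the indicator vector of $W$, and its facet where coordinate $v$ vanishes is the chain polytope of $Q-v$. For $v\in W$, take the pyramid over that facet with the indicator vector as apex. These pyramids have disjoint interiors and volumes $\mathrm{vol}(Q-v)/n$.

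Now let $z$ be uniform in $\mathcal O(Q)$. Call a pair $(u,v)$ of distinct nodes *settled* if

$$\mathbb E(z_v-z_u)\ \ge\ \tfrac12\,\mathbb E|z_v-z_u|.$$

Every pair of distinct nodes in $Q$ is settled.

**Lemma 8** *If $(u,v)$ is not settled, then $\Pr[z_u>z_v]\ge1/(16\kappa)$.*

Let $X=z_v-z_u$ and $X^-=\max(-X,0)$. Then

$$\mathbb EX^-=\tfrac12(\mathbb E|X|-\mathbb EX)>\tfrac14\,\mathbb E|X|.$$

By the Cauchy–Schwarz inequality and (A),

$$(\mathbb EX^-)^2\le\mathbb EX^2\cdot\Pr[X<0]\le\kappa\,(\mathbb E|X|)^2\Pr[X<0].$$

Since $\mathbb E|X|>0$, the claim follows. Q.E.D.

**Lemma 9** *Let $G$ be a graph whose edges are all settled and include all pairs of distinct nodes in $Q$. Then $G$ is acyclic, and whenever $x\rightsquigarrow y$ in $G$, there is a path from $x$ to $y$ with at most $4\sqrt n$ edges.*

The mean $\mathbb Ez_v$ increases strictly along each edge, so $G$ is acyclic.

Define $w(v)=\mathrm{vol}(Q)/\mathrm{vol}(Q-v)$. We first show that every settled pair $(u,v)$ satisfies

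$$\mathbb E(z_v-z_u)\ge w(v)/8.\tag{C}$$

Deleting coordinate $v$ projects $\mathcal O(Q)$ onto $\mathcal O(Q-v)$. The fiber over a point $z'$ is an interval, of length $f(z')$ say. Given $z'$, the coordinate $z_v$ is uniform on that interval and $z_u$ is fixed. So the conditional mean of $|z_v-z_u|$ is at least $f(z')/4$.

The density of $z'$ is proportional to $f$. With integrals taken over $\mathcal O(Q-v)$, Cauchy–Schwarz gives

$$\mathbb Ef(z')=\frac{\int f^2}{\int f}\ \ge\ \frac{\int f}{\mathrm{vol}(Q-v)}=w(v).$$

Thus $\mathbb E|z_v-z_u|\ge w(v)/4$, and (C) follows.

Now let $v_0,\dots,v_M$ be a shortest path from $x$ to $y$ in $G$. Summing (C) along it gives $\sum_{i=1}^Mw(v_i)\le8$.

If $j\ge i+2$, then $v_i$ and $v_j$ are incomparable in $Q$: a comparison in one direction would shorten the path, and in the other would close a cycle. So the nodes of odd index form an antichain, as do those of even index. By (B), $\sum_{i=1}^M1/w(v_i)\le2n$. Therefore

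$$M^2\le\Big(\sum_{i=1}^M w(v_i)\Big)\Big(\sum_{i=1}^M \frac1{w(v_i)}\Big)\le16n.$$

Q.E.D.

### 6.3 The modified procedure and its analysis

**The procedure *Settled-Vote***

Run *Vote* with $\delta=1/(8\sqrt n)$ and one change in step 2. Let $Q$ be the partial order generated by the positive counterexamples so far. Take as the edges of $G$ the pairs that are both likely and settled with respect to $Q$.

**Theorem 10** *For any class $\mathcal C$ of partial orders on $n$ nodes, Settled-Vote proposes only DAGs and identifies every target in $\mathcal C$ after at most $8\sqrt n\ln|\mathcal C|+16\kappa\,n\ln n$ counterexamples.*

Every member of $S$ contains $Q$, so the pairs of distinct nodes in $Q$ are likely as well as settled. Lemma 9 therefore applies to $G$. In particular $G$ is acyclic. By the union bound along a path of at most $4\sqrt n$ likely pairs, every pair connected in $G$ belongs to at least half of $S$.

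A negative counterexample thus discards at least half of $S$. A positive counterexample that is not likely discards more than a fraction $\delta$. Together these occur at most $\delta^{-1}\ln|\mathcal C|$ times.

Any other counterexample $(u,v)$ is positive and likely. It is not an edge of $G$, so it is not settled. Adding it to $Q$ replaces the order polytope by its intersection with the halfspace $z_u\le z_v$. By Lemma 8, this multiplies the volume by at most $1-1/(16\kappa)$. The volume starts at one, never increases, and remains at least $1/n!$. So this case occurs at most $16\kappa\ln n!$ times. Q.E.D.

**Theorem 11** *With unlimited time and no hints, the following numbers of equivalence queries suffice when there are at most $d$ bugs and the target has height at most $H$.*

1. *In general, $O(\min(dH,\ n+d\sqrt n)\log n)$.*
2. *If there are no incorrect edges, $O(d^2\log n)$.*
3. *If $G_0$ has no edges, $O(d\min(H,\sqrt d)\log(2d))$, for every $n$.*

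For (1), let $\mathcal C$ consist of the orders of the DAGs of height at most $H$ that differ from $G_0$ in at most $d$ edges. The height of a DAG depends only on its order, so $\mathcal C$ contains the order of the target. Also $|\mathcal C|\le n^{2d}$. Apply either Theorem 10, or Lemma 7 with $Q_0$ the equality relation and $M=H$.

For (2), use the DAGs obtained by adding at most $d$ edges to $G_0$, and let $Q_0$ be the order of $G_0$. In such a DAG, a strictly increasing sequence extends to a path. Each consecutive pair outside $Q_0$ uses a different added edge of that path. So Lemma 7 applies with $M=d$.

For (3), note that the target has at most $2d$ nodes that are not isolated. Run the algorithm of (1) on an empty graph with $2d$ placeholder nodes. Give a node of $V$ an unused placeholder when it first appears in a counterexample. For each proposed DAG, submit the order it induces on the nodes that have placeholders, leaving the other nodes isolated.

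A counterexample containing a new node must be positive, so its nodes are not isolated in the target. This happens at most $2d$ times. When it does, assign placeholders and resubmit the same proposal. Pass all other counterexamples to the algorithm. They are all legal for a single renamed copy of the target, so the bound of (1) holds with $2d$ in place of $n$. Q.E.D.

Theorems 3, 4, 6 and 11 give all the entries of the table in Section 1.

## 7 Comments

The bounds match, up to logarithmic factors, only in the third and fourth rows of the table. From the empty graph, the cost per edge grows linearly with the height up to $H=d^{1/8}$, and this growth stops by $H=\sqrt d$, apart from logarithms. We have not determined where it stops.

With incorrect edges and $d>\sqrt n$, the remaining gap resembles an open problem about reachability preservers. Any DAG on $n$ nodes with $d$ edge-disjoint paths of length $L\ge4$, each the only path between its ends, gives a lower bound of $dL/4$. Such path systems are closely tied to the worst-case size of those preservers [1, 7]. Theorem 10 also has the same form as the bound $O(n+p\sqrt n)$ for online preservers of $p$ pairs in [7]. We do not know whether the cost of debugging without hints is always within logarithmic factors of the worst-case preserver size.

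The procedures of Section 6 vote over a class that may be exponentially large. We make no claim that their query bounds can be attained in polynomial time.

## References

[1] A. Abboud and G. Bodwin. Reachability preservers: new extremal bounds and approximation algorithms. In *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[2] M. Aires and J. Kahn. Balancing extensions in posets of large width. Preprint, 2025.

[3] N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. Preprint, arXiv:2608.21579, 2026.

[4] D. Angluin. *Debugging a DAG efficiently.* Technical Report YALEU/DCS/RR-591, Yale University, 1987.

[5] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[6] J. L. Balcázar, J. Castro, D. Guijarro, and H.-U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288:197–215, 2002.

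[7] G. Bodwin, G. Hoppenworth, and O. Trabelsi. Bridge girth: a unifying notion in network design. In *Proc. 64th IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2212.11944.

[8] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

[9] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20:463–501, 2006.

[10] P. Edelman, T. Hibi, and R. P. Stanley. A recurrence for linear extensions. *Order*, 6:15–18, 1989.

[11] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017.

[12] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[13] J. Kahn and N. Linial. Balancing extensions via Brunn–Minkowski. *Combinatorica*, 11:363–368, 1991.

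[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[15] K. Lu, V. Vassilevska Williams, N. Wein, and Z. Xu. Better lower bounds for shortcut sets and additive spanners via an improved alternation product. In *Proc. 33rd ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[16] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Lecture Notes in Mathematics 1200, Springer, 1986.

[17] R. P. Stanley. Two poset polytopes. *Discrete and Computational Geometry*, 1:9–23, 1986.
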